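# Exact Positivity Conditions for Consistency of Stochastic Gradient Algorithms for ARMAX Models

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine the noise polynomials $D(z)$ for which the two standard stochastic gradient algorithms identify scalar-output ARMAX models. The setting has martingale difference noise with bounded conditional variance, persistent excitation on average, a divergent sum of gains, and inputs that may use feedback. The residual based algorithm is consistent for all such systems if and only if $\mathrm{Re}\,D\ge 0$ on the unit circle. The innovation based algorithm is consistent for all such systems if and only if, in addition, the geometric mean of $\mathrm{Re}\,D$ is at least $1/2$. The classical condition requires the minimum of $\mathrm{Re}\,D$ to exceed $1/2$. Sufficiency holds for any number of inputs. Necessity is proved with one feedback input for the first condition and with two for the second.**

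Keywords: ARMAX models, stochastic gradient, strong consistency, positive real condition, spectral factorization.

## I. INTRODUCTION

Consistency theorems for stochastic gradient (SG) identification of ARMAX models rest on an excitation condition and a positivity condition on the noise polynomial $D(z)$. Ding and Chen [1] treat nonstationary noise under strong persistent excitation (PE). They assume that $D(z)$ is strictly positive real (SPR) for the residual based algorithm, and that $D(z)-1/2$ is SPR for the innovation based algorithm. Such conditions go back to [2]–[5].

The excitation condition has been weakened considerably. Chen and Guo [6] let the condition number of the information matrix grow like a small power of the logarithm of its trace, and Yao and Zhang [7] allow every power below one. For colored noise, both keep the assumption that $D(z)-1/2$ is SPR. This leaves the following question:

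> For exactly which noise polynomials is each of the two unmodified SG algorithms consistent whenever the data are persistently exciting?

Averaging analysis [2] leads to the SPR property of $D(z)$, but presupposes stationary signals and stability of the recursion. Particular systems on which pseudo-linear regression fails are given in [8]. Trading passivity between the noise filter and the adaptation law is an established idea [9], and forgetting factors are used in [10] to relax SPR conditions. To our knowledge, no exact condition has been given for either SG algorithm.

We answer the question for systems that may operate under feedback and have several inputs. Our noise and excitation assumptions are weaker than those of [1].

- For the residual based algorithm, the exact condition is $\mathrm{Re}\,D\ge0$. In particular, $D$ may have zeros on the unit circle.
- For the innovation based algorithm, it is $\mathrm{Re}\,D\ge 0$ together with a geometric mean of $\mathrm{Re}\,D$ of at least $1/2$. For $D(z)=1+d_1z^{-1}$, this enlarges the classical range $|d_1|<1/2$ to $|d_1|\le1$.

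Our counterexamples use feedback, and the one for the geometric mean condition uses two inputs.

Section II sets out the model and assumptions. Sections III and IV prove sufficiency for the two algorithms. Section V gives examples, including those that prove necessity. Section VI concludes.

## II. THE PROBLEM FORMULATION

The system is

$$A(z)y(t)=z^{-k_0}B(z)u(t)+D(z)v(t)+f, \tag{1}$$

with scalar output $y$, scalar or vector input $u$, delay $k_0$, and a constant $f$ that absorbs any constant noise mean. Here $A$, $B$, $D$ are polynomials in the backward shift $z^{-1}$, $A$ is monic, and

$$D(z)=1+d_1z^{-1}+\cdots+d_nz^{-n},\qquad n\ge1 .$$

Let $\vartheta$ collect the unknown coefficients of $A$ and $B$, together with $f$. Let $\psi(t)$ collect the corresponding negated past outputs, the delayed inputs, and the constant $1$. Then $y(t)=\varphi_0^{\mathrm T}(t)\theta+v(t)$, where

$$\theta=[\vartheta^{\mathrm T},d_1,\dots,d_n]^{\mathrm T},\qquad \varphi_0(t)=[\psi^{\mathrm T}(t),v(t-1),\dots,v(t-n)]^{\mathrm T}.$$

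Both SG algorithms have the form

$$\hat\theta(t)=\hat\theta(t-1)+\frac{\varphi(t)}{r(t)}e(t),\qquad e(t)=y(t)-\varphi^{\mathrm T}(t)\hat\theta(t-1), \tag{2}$$

$$\varphi(t)=[\psi^{\mathrm T}(t),w(t-1),\dots,w(t-n)]^{\mathrm T},\qquad r(t)=r(t-1)+\|\varphi(t)\|^2, \tag{3}$$

with $r(0)=1$. They differ only in the noise estimate $w(t)$. Since $\varphi(t)$ has an entry equal to $1$, we have $r(t)\ge t+1$. We write

$$\alpha(t)=\frac{\|\varphi(t)\|^2}{r(t)},\qquad s(t)=1-\alpha(t)=\frac{r(t-1)}{r(t)},\qquad \delta(t)=\frac1{r(t)}-\frac1{r(t+1)}.$$

Note that $\alpha(t)/r(t-1)=\delta(t-1)$ and $\sum_{t\ge0}\delta(t)=1$. The argument $t$ is omitted when no confusion can arise. In Sections II–IV, $C$ denotes finite constants that may depend on the sample path but not on time.

Let $\{\mathscr F_t\}$ be a filtration. We assume that $v(t)$ is $\mathscr F_t$-measurable, $u(t-k_0)$ is $\mathscr F_{t-1}$-measurable, and all initial values are $\mathscr F_0$-measurable. Thus $\varphi(t)$ and $r(t)$ are $\mathscr F_{t-1}$-measurable. The noise satisfies

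$$(A1)\quad \mathrm E[v(t)|\mathscr F_{t-1}]=0,\qquad\quad (A2)\quad \mathrm E[v^2(t)|\mathscr F_{t-1}]\le\sigma_v^2<\infty,\quad\text{a.s.}$$

Reference [1] also assumes $\sum_t 1/r(t)=\infty$ and, for some $c>0$ and $N$,

$$(A3)\quad\limsup_{t\to\infty}\frac1t\sum_{i=1}^tv^2(i)\le\sigma_v^2,$$

$$(A4)\quad\frac1N\sum_{i=0}^{N-1}\varphi(t-i)\varphi^{\mathrm T}(t-i)\ge cI\quad\text{for all }t\ge N.$$

We need neither (A3) nor (A4). Let $\lambda(t)$ be the larger of the smallest eigenvalues of $\sum_{i=1}^t\varphi(i)\varphi^{\mathrm T}(i)$ and $\sum_{i=1}^t\varphi_0(i)\varphi_0^{\mathrm T}(i)$, and put

$$H(T)=\sum_{t=1}^T\frac1{r(t)},\qquad \Lambda(T)=\sum_{t=1}^T\lambda(t)\delta(t).$$

Our excitation conditions are

$$(A5)\quad \liminf_{t\to\infty}\frac{\lambda(t)}t>0\ \text{ and }\ H(\infty)=\infty,\qquad\quad (A6)\quad\Lambda(\infty)=\infty .$$

The assumptions of [1] imply (A5). Since $\sum_{t\le T}t\delta(t)=H(T)-T/r(T+1)$, (A5) gives

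$$\Lambda(T)\ge c'H(T)-C\quad\text{for some }c'>0, \tag{4}$$

and hence (A6).

The positivity conditions are

$$(P1)\quad \mathrm{Re}\,D(e^{i\omega})\ge0\ \text{ for all }\omega,$$

$$(P2)\quad G(D):=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log\mathrm{Re}\,D(e^{i\omega})\,d\omega\Big)\ge\frac12 .$$

Under (P1), the Fejér–Riesz theorem and Jensen's formula [11] give a real polynomial $Q(z)=q_0+q_1z^{-1}+\dots+q_nz^{-n}$, with $q_0>0$ and no zeros in $|z|>1$, such that

$$2\,\mathrm{Re}\,D(e^{i\omega})=|Q(e^{i\omega})|^2,\qquad q_0^2=2G(D). \tag{5}$$

So (P2) says that $q_0\ge1$.

## III. THE RESIDUAL BASED SG ALGORITHM

The residual based algorithm is (2)–(3) with

$$w(t)=y(t)-\varphi^{\mathrm T}(t)\hat\theta(t)=s(t)e(t). \tag{6}$$

The identities and lemmas before Theorem 1 apply to both algorithms. Let $\tilde\theta(t)=\hat\theta(t)-\theta$ and $\theta^\circ=[\vartheta^{\mathrm T},0,\dots,0]^{\mathrm T}$, and define

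$$p=e-v,\qquad \xi=w-v,\qquad g(t)=\sum_{k=1}^nd_k\xi(t-k),\qquad \bar v(t)=\sum_{k=1}^nd_kv(t-k).$$

By (1) and (2),

$$p(t)=-\varphi^{\mathrm T}(t)\tilde\theta(t-1)-g(t)=\bar v(t)-\varphi^{\mathrm T}(t)[\hat\theta(t-1)-\theta^\circ]. \tag{7}$$

Hence $p(t)$ is $\mathscr F_{t-1}$-measurable, and $U(t):=\|\hat\theta(t)-\theta^\circ\|^2$ satisfies

$$U(t)=U(t-1)+\frac{2e(v+\bar v)-(2-\alpha)e^2}{r(t)}. \tag{8}$$

Under (P1), define

$$\ell(t)=\sum_{k=1}^nq_k\xi(t-k),\qquad V(t)=\sum_{j=1}^n\Big[\sum_{k=j}^nq_k\xi(t+j-k)\Big]^2 .$$

Then

$$V(t-1)\ge\ell^2(t),\qquad 2\xi(\xi+g)=(q_0\xi+\ell)^2+V(t)-V(t-1). \tag{9}$$

The inequality comes from the term $j=1$. For the equality, (5) and Parseval's identity give $\sum_i2x(i)D(z)x(i)=\sum_i[Q(z)x(i)]^2$ for every finitely supported $x$. Apply this to $\xi$ restricted to $[1-n,t]$ and to $[1-n,t-1]$, and subtract.

Finally, put

$$W(t)=\|\tilde\theta(t)\|^2+\frac{V(t)}{r(t)},\qquad \zeta(t)=q_0s(t)p(t)+\ell(t),\qquad P(T)=\sum_{t=1}^T\frac{p^2(t)}{r(t)}.$$

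For each algorithm we shall verify that, almost surely,

$$W(t)\text{ has a finite limit},\qquad\sum_{t=1}^\infty\frac{\zeta^2(t)}{r(t-1)}<\infty,\qquad\sum_{t=1}^\infty\frac{[p(t)-\xi(t)]^2}{r(t)}<\infty. \tag{10}$$

Three lemmas lead from (10) to consistency. The first collects standard facts.

**Lemma 1:**

(a) Let $X_t,Y_t,Y_t'$ be nonnegative and adapted, with $\mathrm E[X_{t+1}|\mathscr F_t]\le X_t-Y_t+Y_t'$ and $\sum Y_t'<\infty$ a.s. Then $X_t$ has a finite limit and $\sum Y_t<\infty$ a.s.

(b) Assume (A1) and (A2). If $c(t)$ is $\mathscr F_{t-1}$-measurable and $\sum\|c(t)\|^2<\infty$ a.s., then $\sum c(t)v(t)$ and $\sum\|c(t)\|^2v^2(t)$ converge a.s.

(c) For $j\ge1$,

$$\sum_{t\ge j}\frac{\|\varphi(t)\|^2}{r^{3/2}(t)}\le\frac3{r^{1/2}(j)},\qquad\sum_{t\le j}\frac{\|\varphi(t)\|^2}{r^{1/2}(t)}\le2r^{1/2}(j),\qquad\sum_{t\ge j}\delta(t)r^{1/2}(t)\le\frac2{r^{1/2}(j)} .$$

Part (a) is the Robbins–Siegmund theorem [12]. Part (b) follows from (a) and the convergence of martingales with finite predictable variation. Part (c) follows by comparison with the integrals of $x^{-3/2}$ and $x^{-1/2}$.

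Without strict positivity, $Q$ has no stable inverse, so the usual way of bounding $P(T)$ is unavailable. The next lemma uses (8) instead, which requires inverting $Q$ over only $n$ steps.

**Lemma 2:** Assume (A1), (A2), (P1) and (10). Then $P(T)\le C[1+H^{3/4}(T)]$ a.s. If also $\mathrm{Re}\,D>0$ on the unit circle and $\sum\alpha p^2/r<\infty$ a.s., then $P(\infty)<\infty$ a.s.

**Proof** By (10), $\hat\theta(t)$ is bounded, so (7) gives $|p|\le|\bar v|+C\|\varphi\|$. Since $r(t)\ge t$, Lemma 1(b) gives $\sum v^2/r^{3/2}<\infty$. With Lemma 1(c) and the monotonicity of $r$, this yields

$$\sum_{t=1}^\infty\frac{\bar v^2(t)+p^2(t)}{r^{3/2}(t)}<\infty. \tag{11}$$

The numerator in (8) equals

$$2p\bar v-(2-\alpha)p^2+2(\bar v-sp)v+\alpha v^2 .$$

After division by $r$, the last two terms form convergent series, by Lemma 1(b), (11) and $\sum\alpha/r\le1$. Write $\pi(t)=p(t)/r(t)$. Since $U\ge0$ and $2-\alpha\ge1$,

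$$P(T)\le C+2\sum_{k=1}^nd_k\sum_{i=n+1}^{T-k}\pi(i+k)v(i). \tag{12}$$

For $t>n$, let $m(t)=\zeta(t)+\sum_{l=1}^nq_l[p(t-l)-\xi(t-l)]$. By (10), $\sum m^2(t)/r(t-1)<\infty$. The definition of $\zeta$ gives

$$q_0\pi(t)+\sum_{l=1}^nq_l\frac{r(t-l)}{r(t-1)}\pi(t-l)=\frac{m(t)}{r(t-1)}. \tag{13}$$

Fix $1\le k\le n$ and $i>n$, and solve (13) successively for $t=i+1,\dots,i+k$. The resulting coefficients are fixed polynomials in ratios that lie in $[1-\beta(i),1]$, where $\beta(i)=1-r(i-n)/r(i+n)$. Let $c_{kl}$ be the coefficient of $\pi(i-l)$ when all these ratios equal $1$. Then

$$\Big|\pi(i+k)-\sum_{l=0}^{n-1}c_{kl}\pi(i-l)\Big|\le C\beta(i)\sum_{l=0}^{n-1}|\pi(i-l)|+C\sum_{j=1}^k\frac{|m(i+j)|}{r(i+j-1)} .$$

Substitution into (12) produces three kinds of sums.

First, $\sum_i\pi(i-l)v(i)$ converges by Lemma 1(b) and (11), because $\pi(i-l)$ is $\mathscr F_{i-1}$-measurable.

Second,

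$$2\beta(i)|\pi(i-l)v(i)|\le\frac{\beta^2(i)}{r^{1/2}(i-l)}+\frac{p^2(i-l)}{r^{3/2}(i-l)}v^2(i).$$

The last term is summable by Lemma 1(b) and (11). The preceding term is at most $2[r^{-1/2}(i-n)-r^{-1/2}(i+n)]$, which is also summable.

Third, the Cauchy–Schwarz inequality gives

$$\sum_{i=n+1}^{T}\frac{|m(i+j)v(i)|}{r(i+j-1)}\le C\Big[\sum_{i=1}^T\frac{v^2(i)}{r(i)}\Big]^{1/2}\le CH^{3/4}(T)\Big[\sum_{i=1}^\infty\frac{v^2(i)}{r(i)H^{3/2}(i)}\Big]^{1/2}.$$

The last series is finite by Lemma 1(b), since $\sum 1/(rH^{3/2})<\infty$. This proves the first claim.

For the second claim, $Q(z)\xi=\zeta+q_0(\xi-p+\alpha p)$, so $\sum[Q(z)\xi]^2/r<\infty$. All zeros of $Q$ now lie in $|z|<1$. Hence, for some $\varrho\in(0,1)$,

$$\xi^2(t)\le C\varrho^t+C\sum_{i=1}^t\varrho^{t-i}[Q(z)\xi(i)]^2 .$$

As $r$ is increasing, $\sum\xi^2/r<\infty$. Then (10) gives $P(\infty)<\infty$. □

The next proof adapts two devices of Chen and Guo [6]: removing the tail of the noise series, and testing a frozen error vector against the information matrix.

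**Lemma 3:** Assume (A1), (A2), (P1) and (10). Then $\hat\theta(t)\to\theta$ a.s. on the event $\{\Lambda(T)/[1+P(T)]\to\infty\}$.

**Proof** By (10),

$$\sum_{t=1}^T\frac{\xi^2(t-k)}{r(t)}\le C[1+P(T)],\qquad0\le k\le n. \tag{14}$$

By Lemma 1, $\sum\varphi v/r^{3/4}$ converges. Summation by parts shows that $\Gamma(t)=\sum_{i>t}\varphi(i)v(i)/r(i)$ exists and satisfies $\|\Gamma(t)\|\le Cr^{-1/4}(t+1)$.

The vector $x(t)=\tilde\theta(t)+\Gamma(t)$ is bounded, and $x(t)=x(t-1)+\varphi(t)p(t)/r(t)$. By (7), (14) and Lemma 1(c),

$$\sum_{t=1}^T\frac{[\varphi^{\mathrm T}(t)x(t-1)]^2}{r(t)}\le C[1+P(T)]. \tag{15}$$

For $j\le t$, the Cauchy–Schwarz inequality and Lemma 1(c) give

$$\|x(t)-x(j-1)\|^2\le\frac3{r^{1/2}(j)}\sum_{i=1}^t\frac{p^2(i)}{r^{1/2}(i)} .$$

Using Lemma 1(c) again,

$$\sum_{j=1}^t[\varphi^{\mathrm T}(j)x(t)]^2\le2\sum_{j=1}^t[\varphi^{\mathrm T}(j)x(j-1)]^2+12r^{1/2}(t)\sum_{j=1}^t\frac{p^2(j)}{r^{1/2}(j)} .$$

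Also $\|\varphi(j)-\varphi_0(j)\|^2=\sum_{k=1}^n\xi^2(j-k)$. So, whichever matrix determines $\lambda(t)$,

$$\lambda(t)\|x(t)\|^2\le C\sum_{j=1}^t\Big\{[\varphi^{\mathrm T}(j)x(j-1)]^2+\sum_{k=1}^n\xi^2(j-k)+\frac{r^{1/2}(t)}{r^{1/2}(j)}p^2(j)\Big\}.$$

Multiply by $\delta(t)$, sum over $t\le T$, and interchange the sums. By $\sum_{t\ge j}\delta(t)=1/r(j)$, Lemma 1(c), (14) and (15), the result is at most $C[1+P(T)]$.

Both information matrices have a diagonal entry equal to $t$, so $\lambda(t)\delta(t)\le1$. Applying (14) to $V$, we obtain

$$\sum_{t=1}^T\lambda(t)\delta(t)\Big[\|x(t)\|^2+\frac{V(t)}{r(t)}\Big]\le C[1+P(T)].$$

The bracket on the left converges to $\lim W(t)$. Division by $\Lambda(T)$ shows that this limit is zero on the stated event. □

**Theorem 1:** Let the system (1) satisfy (A1), (A2) and (P1). Then the estimate given by (2), (3) and (6) is a.s. bounded, and $\hat\theta(t)\to\theta$ a.s. on the event where (A5) holds. If (P1) holds strictly for all $\omega$, then (A5) can be replaced by (A6).

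**Proof** We combine passivity with a supermartingale argument, as in [3]–[5]. By (6), $\xi=p-\alpha e=sp-\alpha v$. Hence (2) and (7) give $\varphi^{\mathrm T}(t)\tilde\theta(t)=-(\xi+g)$. Expanding $\tilde\theta(t-1)=\tilde\theta(t)-\varphi e/r$ and using $e/r(t)=w/r(t-1)$, we find

$$\|\tilde\theta(t)\|^2=\|\tilde\theta(t-1)\|^2-\frac{2(\xi+g)(\xi+v)}{r(t-1)}-\frac{\alpha e^2}{r(t)} .$$

Now $q_0\xi+\ell=\zeta-q_0\alpha v$ and $V(t)/r(t)\le V(t)/r(t-1)$. So (9) gives

$$W(t)\le W(t-1)-\frac{(\zeta-q_0\alpha v)^2+2(sp+g-\alpha v)v}{r(t-1)}-\frac{\alpha(p+v)^2}{r(t)} .$$

Every quantity on the right except $v(t)$ is $\mathscr F_{t-1}$-measurable. Therefore

$$\mathrm E[W(t)|\mathscr F_{t-1}]\le W(t-1)-\frac{\zeta^2}{r(t-1)}-\frac{\alpha p^2}{r(t)}+2\sigma_v^2\delta(t-1).$$

Lemma 1(a) gives the first two parts of (10), and also $\sum\alpha p^2/r<\infty$. The third part follows from $p-\xi=\alpha(p+v)$ and $\sum\alpha v^2/r<\infty$. In particular, $\hat\theta(t)$ is bounded.

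Under (A5), inequality (4) and Lemma 2 give $\Lambda(T)/[1+P(T)]\to\infty$. If (P1) is strict, then $P(\infty)<\infty$, and (A6) gives the same limit. Lemma 3 completes the proof. □

The following two remarks apply also to Theorem 2 below.

First, (A5) can be verified without running the algorithm. Let $r_0(t)=1+\sum_{i=1}^t\|\varphi_0(i)\|^2$. If $H(\infty)<\infty$, then Lemma 2, (14) and Kronecker's lemma give $\sum_{i\le t}\xi^2(i)=o(r(t))$, and so $r=O(r_0)$. Thus $\sum1/r_0=\infty$ implies $H(\infty)=\infty$ a.s.

Second, (A6) covers, for the model (1), the excitation hypotheses of [6] and [7]. Suppose that $r(t+1)=O(r(t))$ and that $\sum\varphi\varphi^{\mathrm T}$ has condition number $O((\log r)^a)$ with $0\le a<1$. Then $\lambda(t)\delta(t)$ eventually exceeds a positive multiple of $\int_{r(t)}^{r(t+1)}dx/[x(\log x)^a]$, so $\Lambda(\infty)=\infty$.

## IV. THE INNOVATION BASED SG ALGORITHM

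The innovation based algorithm is (2)–(3) with

$$w(t)=e(t). \tag{16}$$

Its error recursion contains the adverse term $\alpha p^2/r$. The classical proof bounds $\alpha$ by $1$, which leads to the condition on $D(z)-1/2$. However, whenever $\alpha$ is large, $r$ increases sharply and the stored energy $V/r$ drops. Condition (P2) ensures that this drop, together with the dissipation in (9), pays for the adverse term.

**Theorem 2:** Let the system (1) satisfy (A1), (A2), (P1) and (P2). Then the estimate given by (2), (3) and (16) is a.s. bounded, and $\hat\theta(t)\to\theta$ a.s. on the event where (A5) holds. If (P1) and (P2) both hold strictly, then (A5) can be replaced by (A6).

**Proof** Here $\xi=p$. By (2) and (7),

$$\|\tilde\theta(t)\|^2=\|\tilde\theta(t-1)\|^2+\frac{-2(p+g)(p+v)+\alpha(p+v)^2}{r(t)} .$$

Using (9) and $1/r(t-1)-1/r(t)=\alpha/[s\,r(t)]$, we get

$$r(t)[W(t)-W(t-1)]=-(q_0p+\ell)^2-\frac\alpha sV(t-1)+\alpha p^2-2(sp+g)v+\alpha v^2 .$$

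We have $V(t-1)\ge\ell^2$. Since $\alpha+s=1$, we also have the identity

$$(q_0p+\ell)^2+\frac\alpha s\ell^2=\frac{(q_0sp+\ell)^2}s+q_0^2\alpha p^2 .$$

Consequently,

$$\mathrm E[W(t)|\mathscr F_{t-1}]\le W(t-1)-\frac{\zeta^2}{r(t-1)}-(q_0^2-1)\frac{\alpha p^2}{r(t)}+\sigma_v^2\delta(t-1).$$

By (P2), $q_0\ge1$, so Lemma 1(a) gives (10). If $q_0>1$, it also gives $\sum\alpha p^2/r<\infty$. Both conclusions now follow from (4) and Lemmas 2 and 3, as in Theorem 1. □

If $D(z)-1/2$ is SPR, then (P1) and (P2) hold strictly, so Theorem 2 contains Theorem 2 of [1].

Conditions (P1) and (P2) also hold whenever $|D-1|\le1$ on the unit circle, and in particular whenever $\sum_{k=1}^n|d_k|\le1$. Indeed, in that case $2\,\mathrm{Re}\,D\ge|D|^2$, and the geometric mean of $|D|^2$ is at least $1$ by Jensen's formula.

## V. EXAMPLES

### A. Failure when the conditions are violated

Set $d_0=1$ and $d_i=0$ for $i>n$. For a finitely supported real sequence $h=(h_0,h_1,\dots)$, extended by zero to negative indices, define

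$$\rho_k(h)=\sum_ih_ih_{i+k},\qquad J(h)=\sum_id_ih_i-\rho_0(h).$$

Call $h$ a *pattern* if $h_0=1$, $\sum_ih_i=0$, and the last nonzero entry of $h$ has index greater than $n$.

**Lemma 4:**

(a) Suppose $\sum_{k=0}^nd_k\gamma_k<0$. For small $\kappa>0$, there is $h=(1,h_1,\dots,h_n)$ with $\rho_k(h)=-\kappa\gamma_k$ for $1\le k\le n$ and $J(h)>\kappa\gamma_0$.

(b) If $h_0=1$ and $J(h)>J^*$, there is a pattern with the same $\rho_1,\dots,\rho_n$ and with $J=J^*$.

**Proof** (a) The map $(h_1,\dots,h_n)\mapsto(\rho_1,\dots,\rho_n)$ fixes the origin and has derivative $I$ there. The inverse function theorem gives a solution $h_k=-\kappa\gamma_k+O(\kappa^2)$. For small $\kappa$,

$$J(h)=-\kappa\sum_{k=1}^nd_k\gamma_k+O(\kappa^2)>\kappa\gamma_0 .$$

(b) Append $j\ge2$ entries, spaced more than $n$ apart from each other and from the support of $h$. Choose them with sum $-\sum h_i$ and with sum of squares $J(h)-J^*$. This is possible once $j[J(h)-J^*]\ge(\sum h_i)^2$. The values $\rho_1,\dots,\rho_n$ and $\sum d_ih_i$ do not change. □

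**Theorem 3:** Consider either of the following cases.

(a) (P1) fails, there is one input, and either algorithm is used.

(b) (P1) holds, (P2) fails, there are two inputs, and the innovation based algorithm is used.

Then for every deterministic $\hat\theta(0)$ there is a system

$$y(t)=b^{\mathrm T}u(t)+D(z)v(t)+f,$$

with $|v(t)|\le1$ and $\mathscr F_{t-1}$-measurable $u(t)$, for which (A1)–(A4) hold and $r(t)=O(t)$, but

$$\|\hat\theta(t)-\theta\|\ge1/2\quad\text{for all }t\text{, on every sample path.}$$

In case (a) the input is bounded.

**Proof** We choose the input so that $e(t)$ follows a prescribed sequence along which the parameter updates cancel. All constants in this proof are deterministic.

*Common construction.* Take zero initial values for $v$ and $w$. Let $\hat d$ be the estimate of $[d_1,\dots,d_n]^{\mathrm T}$, and let $\tilde b$ and $\tilde f$ be the errors in $b$ and $f$. Choose $b$ and $f$ so that $\|\tilde b(0)\|=1$ and $\tilde f(0)=0$. Put

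$$Z(t)=(\hat d(t),\tilde f(t),U(t)).$$

Since $\|\tilde b\|^2=U-\|\hat d\|^2-\tilde f^2$, there is $\eta\in(0,1)$ such that

$$\|Z(t)-Z(0)\|\le\eta \tag{17}$$

implies $1/2\le\|\tilde b(t)\|\le2$. We maintain (17) by induction on $t$.

Up to a large time $t_0$, take $u=0$ and $v=0$. Then $e=0$ and the estimate does not move.

Given a pattern $h$ with last nonzero index $K$, a *block* consists of $L=K+n+3$ consecutive times $t_j+i$, $0\le i<L$. The starting times $t_j$ will be deterministic. Let $v(t_j)=\varepsilon_j$ be independent symmetric signs, let $v=0$ at all other times, and let $v$ generate the filtration. Then (A1)–(A3) hold.

In a block we prescribe $e(t_j+i)=\varepsilon_jh_i$. Write $\mathbf w(t)=[w(t-1),\dots,w(t-n)]^{\mathrm T}$, and let $\chi(t)$ be $D(z)v(t)$ minus the prescribed value of $e(t)$. That value is attained exactly when

$$\tilde b^{\mathrm T}(t-1)u(t)=\mu(t):=\chi(t)-\hat d^{\mathrm T}(t-1)\mathbf w(t)-\tilde f(t-1). \tag{18}$$

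In a block, $\chi(t_j+i)=\varepsilon_j(d_i-h_i)$, which vanishes at $i=0$. So $\mu(t)$ is $\mathscr F_{t-1}$-measurable.

Suppose that $\|\varphi\|^2\le M$ in a block, and write $r_j=r(t_j)$. Within the block, $\alpha=O(1/r_j)$, $1/r=1/r_j+O(r_j^{-2})$, and $w=e+O(1/r_j)$ for either algorithm. By (2) and (8), the complete block changes $Z$ by

$$\frac1{r_j}\big(\rho_1(h),\dots,\rho_n(h),\,0,\,2J(h)\big)+O(r_j^{-2}). \tag{19}$$

Any part of the block changes $Z$ and $\hat\theta$ by $O(1/r_j)$. These constants may depend on $M$ but not on $t_0$.

*Case (a).* Choose $\omega_0$ with $\mathrm{Re}\,D(e^{i\omega_0})<0$. A sufficiently long finite segment $x$ of the sequence $\cos\omega_0t$ satisfies $\sum_{k=0}^nd_k\rho_k(x)<0$.

Apply Lemma 4(a) with $\gamma_k=\rho_k(x)$, and append $\sqrt\kappa\,x$ after more than $n$ zeros. The resulting sequence has $\rho_1=\dots=\rho_n=0$ and $J>0$. Lemma 4(b) then gives a pattern with $\rho_1=\dots=\rho_n=J=0$.

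After $t_0$, run consecutive blocks with $u(t)=\mu(t)/\tilde b(t-1)$. If (17) holds before time $t$, then $\|\varphi\|^2\le M$ through time $t$, with $M$ independent of $t_0$. The leading term of (19) vanishes, and $r_j\ge t_j$. Hence $\|Z(t)-Z(0)\|=O(1/t_0)$ uniformly in $t$.

For large $t_0$ this closes the induction. The input is bounded, and $r(t)=O(t)$.

*Case (b).* Szegő's theorem [11] states here that the infimum of $\sum_i[Q(z)x_i]^2$, over finitely supported real sequences with $x_1=1$ and $x_i=0$ for $i\le0$, equals $q_0^2$. Since $q_0<1$, there is such a sequence $x_1,\dots,x_S$, with its last $n$ entries zero, for which

$$2\sum_{k=0}^nd_k\rho_k(x)<1 .$$

Given numbers $1=R_0<R_1\le\dots\le R_S$, put $a_i=1-R_{i-1}/R_i$ and

$$\gamma_0=\sum_{i=1}^S\Big(1-\frac{a_i}2\Big)\frac{x_i^2}{R_i},\qquad\gamma_k=\sum_{i=1}^S\frac{x_ix_{i-k}}{R_i},\quad1\le k\le n .$$

If $R_1=\dots=R_S$ is large, then

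$$2\sum_{k=0}^nd_k\gamma_k=\frac1{R_1}\Big[2\sum_{k=0}^nd_k\rho_k(x)-a_1\Big]<0 .$$

By continuity, we can fix strictly increasing $R_i$ for which $\sum d_k\gamma_k<0$ still holds. Lemma 4 gives $\kappa>0$ and a pattern with $\rho_k(h)=-\kappa\gamma_k$ for $1\le k\le n$ and $J(h)=\kappa\gamma_0$.

Let $M$ be large and $\tau=(\log2)/(ML)$. Divide the time after $t_0$ into epochs. If $r^\circ$ is the value of $r$ just before an epoch, that epoch has two phases:

1. Run $\lceil r^\circ/(ML)\rceil$ blocks with $\|\varphi\|^2=M$. Let $r'$ be the resulting value of $r$.
2. Run $S$ steps with $v=0$, prescribing $e=\sqrt{\kappa\tau r'}\,x_i$ and $r=r'R_i$ at step $i$.

To realize these values, let $\tilde b^\perp$ be $\tilde b=\tilde b(t-1)$ rotated through a right angle, and take

$$u(t)=\mu(t)\frac{\tilde b}{\|\tilde b\|^2}+\nu(t)\frac{\tilde b^\perp}{\|\tilde b\|}.$$

Then (18) holds, and

$$\|\varphi\|^2=\nu^2+\big[\mu^2/\|\tilde b\|^2+\|\mathbf w\|^2+1\big].$$

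If (17) holds before time $t$, the bracket is at most $C_1$ in phase 1 and at most $C_1(1+\tau r')$ in phase 2. Here $C_1$ is independent of $M$ and $t_0$. The required values of $\|\varphi\|^2$ are $M$ and $r'(R_i-R_{i-1})$, respectively. For large $M$ and $t_0$, they exceed the bracket by at least $1$. So a suitable $\mathscr F_{t-1}$-measurable $\nu(t)$ with $|\nu(t)|\ge1$ exists, and we give it the sign $(-1)^t$.

Over phase 1, $\sum_j1/r_j=\tau+O(1/r^\circ)$. By (19), this phase changes $Z$ by

$$\kappa\tau(-\gamma_1,\dots,-\gamma_n,\,0,\,2\gamma_0)+O(1/r^\circ).$$

In phase 2, $D(z)v=0$. By (2) and (8), this phase changes $Z$ by

$$\kappa\tau(\gamma_1,\dots,\gamma_n,\,0,\,-2\gamma_0)+O\big((r^\circ)^{-1/2}\big).$$

The leading terms cancel, and $r^\circ$ at least doubles from one epoch to the next. Allowing for an unfinished epoch, we obtain

$$\|Z(t)-Z(0)\|\le C_2\tau+O(t_0^{-1/2}),$$

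with $C_2$ independent of $M$ and $t_0$. Choosing first $M$ and then $t_0$ large closes the induction. Each epoch lasts at least $r^\circ/M$ steps and multiplies $r$ by a bounded factor, so $r(t)=O(t)$.

*Verification of (A4).* Over one block, consider the vectors

$$[\,\varepsilon_j(d_i-h_i),\ \nu(t_j+i),\ 1,\ \varepsilon_jh_{i-1},\dots,\varepsilon_jh_{i-n}\,]^{\mathrm T},\qquad0\le i<L, \tag{20}$$

with the entry $\nu$ omitted in case (a). Suppose that a linear form vanishes on all of them.

At the last two positions, only the entries $\nu$ and $1$ are nonzero, and $\nu$ changes sign. So the coefficients of these entries vanish. The positions $i=K+n,\dots,K+1$ then eliminate the coefficients of $h_{i-n},\dots,h_{i-1}$ in turn. Position $K$ eliminates the first coefficient.

Thus the Gram matrix of (20) is positive definite. It is uniformly so over all blocks, because the alternating values $\nu$ satisfy $1\le|\nu|\le\sqrt M$ and range over a compact set.

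By (18) and the definition of $\nu$, the vector (20) equals $\Pi_j\varphi(t_j+i)+O(1/r_j)$. Here $\Pi_j$ is a square matrix, determined by $\hat\theta(t_j-1)$ and bounded uniformly in $j$. For large $t_0$, the Gram matrix of $\varphi$ over each block is therefore bounded below by a fixed positive multiple of $I$.

Every window of length $N=t_0+S+2L$ contains a complete block, with $S=0$ in case (a). This proves (A4). □

### B. Noise polynomials of low order

For $D(z)=1+d_1z^{-1}$, (P1) means $|d_1|\le1$. In that case

$$G(D)=\tfrac12\Big(1+\sqrt{1-d_1^2}\Big)\ge\tfrac12 .$$

By Theorems 1, 2 and 3(a), the exact range for both algorithms is $|d_1|\le1$, even among single-input systems.

The example in [1] has $d_1=-0.64$. There $\min\mathrm{Re}\,D=0.36$, so the classical condition for the innovation based algorithm fails. Conditions (P1) and (P2) hold strictly, with $G(D)\approx0.88$.

Next let $D(z)=(1-z^{-1})(1-az^{-1})$, for which

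$$\mathrm{Re}\,D(e^{i\omega})=(1-\cos\omega)(1-a-2a\cos\omega).$$

Condition (P1) holds exactly for $-1\le a\le1/3$, and then

$$G(D)=\tfrac14\Big(1-a+\sqrt{1-2a-3a^2}\Big).$$

Within this range, (P2) holds exactly when $a\le0$. For $0<a\le1/3$, the residual based algorithm is therefore consistent under (A1), (A2) and (A5), while the innovation based algorithm can fail with two inputs.

The same is true of the SPR polynomial $(D+\epsilon)/(1+\epsilon)$ for small $\epsilon>0$, since its geometric mean tends to $G(D)$ as $\epsilon\to0$. So the SPR property of $D$ alone does not guarantee consistency of the innovation based algorithm.

## VI. CONCLUSIONS

Under (A1), (A2) and (A5), with feedback and vector inputs admitted, (P1) is the exact condition for consistency of the residual based SG algorithm. Conditions (P1) and (P2) together are exact for the innovation based algorithm. By Theorem 3, neither can be relaxed in this class, even under the stronger noise and excitation assumptions of [1].

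We have not shown that (P2) is necessary for single-input systems with $n\ge2$. The exact conditions for open-loop inputs also remain to be found.
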